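# How Many Attention Heads Does Position-Wise Non-Linearity Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention can replace feed-forward layers: with masks and one appended token, about $WL$ heads approximate any ReLU network of width $W$ and depth $L$. We ask whether a head per neuron is needed, and what the true cost is. First, in the same model and on sequences of length $N$, we reduce the number of heads to $O(L\lceil W/N\rceil+\log W)$, independently of the accuracy. In particular, one head per layer suffices when $N\ge 2W$. Second, we prove lower bounds that hold at every depth, embedding size, head size and weight magnitude. Together, these results show that with $m$ appended tokens, a layer of $W$ ReLU neurons costs

$$\Theta\Big(1+\frac{NW}{(N+m)^2}+\log\big(1+\tfrac Wm\big)\Big)$$

heads in the worst case. Below a constant fraction of this number, attention approximates the coordinate-wise ReLU no better than an affine map does. We also remove the masks, in which case the cost is $\Theta(1+W/m)$ for $N\ge m$.

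## 1 Introduction

A Transformer (Vaswani et al., 2017) has two kinds of non-linearity. Its feed-forward layers act on each position separately, and its attention weights vary with the input. The paper *Exploring Non-linearity in Attention*, cited below as ENA, calls these *position-wise* and *contextual* non-linearity. Building on Huben & Morris (2023), it shows that the second can imitate the first. By Theorem 4.1 of ENA, a ReLU network of width $W$, depth $L$ and input dimension $D$ can be approximated to any accuracy by $L$ masked attention layers with $\max\{W,D\}+1$ heads each, after one fixed token is appended.

Each head in that construction implements one neuron and uses only a linear number of the entries of its attention matrix. This suggests two questions.

**Can one head do the work of many neurons?** A head on $P$ tokens computes $P^2$ exponentials, while a ReLU layer on $N$ tokens evaluates $NW$ activations. If every entry could be put to use, about $NW/P^2$ heads would suffice. The difficulty is that the entries of a column share one normalization, and the data tokens do not initially carry distinct labels by which a head could address them.

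**How much contextual non-linearity is unavoidable?** A deep Transformer with unbounded real weights and unbounded dimension has too many parameters for a counting argument. It is conceivable that it could produce many activations from very few attention weights.

Our contributions are as follows.

- In Theorem 4.1, we keep the model and the single appended token of ENA and lower the number of heads per layer to $\lceil 2W/N\rceil$. The depth becomes $2L+O(\log W)$. Theorem 4.2 treats any number of appended tokens, and Theorem 4.3 uses no masks.
- In Theorem 5.1, we show that beating the best affine approximation of $NW$ ReLUs requires at least $NW/3$ free attention weights, at any depth. It also requires $\Omega(\log(W/m))$ heads, however long the sequence is. The proof is topological.
- As an application, Theorem 6.1 determines the number of heads up to a constant factor for all $W,N,m$ and every fixed $L$. For $m=1$, it also determines the dependence on $L$ among Transformers whose embedding size and head size are of the same order as ours.

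## 2 Related Work

**Replacing Feed-Forward Layers by Attention.** Sukhbaatar et al. (2019) replaced feed-forward layers by attention to persistent memory vectors. Huben & Morris (2023) implemented a SiLU neuron by one masked head, and named the resulting number of heads as a limitation. ENA extended their construction to deep ReLU networks. These two papers are the closest to ours. Hu et al. (2025) approximated truncated ReLUs by attention, using a number of tokens or heads that grows with the accuracy. Two recent papers (arXiv:2612.28866 and arXiv:2612.42868) transfer approximation rates from feed-forward networks to Transformers, but retain the feed-forward sublayers.

Our construction uses two known devices. Giannou et al. (2023) neutralized the Softmax denominator by adding a dominant term. Zhang et al. (2024) recovered ReLU from other activations by finite differences, at the price of doubling the depth.

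**Lower Bounds on the Number of Heads.** Hsu (2026), Hsu & Xu (2026) and Rajaraman et al. (2026) bound the heads needed for Boolean functions such as parity. Usami et al. (2026) bound the number of keys needed to represent a sum of sigmoids by few heads. These results concern a single attention layer. Chen et al. (2024) treat several causal layers, with bounded dimension and precision.

We use the observations that attention with frozen weights is linear and can be expanded over paths (Elhage et al., 2021; Dong et al., 2021). Borsuk–Ulam arguments are classical in approximation theory (DeVore et al., 1989). The cohomology computation that we need is standard in mass partition problems (Fadell & Husseini, 1988; Mani-Levitska et al., 2006). Our step is to use it to find a parallelogram of inputs on which all attention weights coincide.

## 3 Preliminaries

### 3.1 Transformer

A self-attention layer with $H$ heads of size $S$ acts on $Z\in\mathbb R^{E\times P}$ by

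$$\mathcal F_{SA}(Z)=Z+\sum_{h=1}^H W_O^{(h)}W_V^{(h)}ZA^{(h)},\qquad A^{(h)}=\sigma_S\big[(W_K^{(h)}Z)^\top W_Q^{(h)}Z+R^{(h)}\big].$$

Here $W_K^{(h)},W_Q^{(h)},W_V^{(h)}\in\mathbb R^{S\times E}$ and $W_O^{(h)}\in\mathbb R^{E\times S}$, and $\sigma_S$ is the column-wise Softmax. The mask $R^{(h)}\in\{0,-\infty\}^{P\times P}$ has a zero in every column. Token $j$ *sees* token $a$ in head $h$ if $R^{(h)}_{a,j}=0$.

An attention-only Transformer is a composition

$$\mathcal F=\mathcal E_{out}\circ\mathcal F_{SA}^{(\Lambda)}\circ\dots\circ\mathcal F_{SA}^{(1)}\circ\mathcal E_{in}.$$

The embedding $\mathcal E_{in}$ applies one affine map to each column of $X\in\mathbb R^{D\times N}$ and appends $m\ge1$ constant columns, so that $P=N+m$. The decoder $\mathcal E_{out}$ applies one affine map to each of the first $N$ columns.

We write $\mathcal T_m(E,H,S,\Lambda)$ for the class with embedding size $E$, at most $H$ heads per layer, head size at most $S$, and $\Lambda$ layers. The *total* number of heads is denoted by $T$. A Transformer is *unmasked* if all its masks are zero.

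All our constructions use the embedding

$$\mathcal E_{in}(X)=\begin{pmatrix}X&0\\ \mathbf 1_{1\times N}&0\\ 0&0\\ 0&I_m\end{pmatrix}\in\mathbb R^{E\times(N+m)}.\tag{1}$$

For $m=1$, this is the embedding of ENA with more zero rows.

### 3.2 Feed-Forward Neural Networks

Let $\sigma_R(t)=\max\{t,0\}$. The class $\mathcal{NN}(W,L,\mathbb R^D\to\mathbb R^{D'})$ consists of the maps

$$f=\mathcal L_L\circ\sigma_R\circ\mathcal L_{L-1}\circ\dots\circ\sigma_R\circ\mathcal L_0,$$

where the $\mathcal L_\ell$ are affine and each hidden layer has at most $W$ neurons. These maps act on matrices column by column. The norm $\|\cdot\|_\infty$ is the largest absolute value of an entry.

### 3.3 Formulation of Head Complexity

**Definition 3.1.** The *head complexity* $T^*(W,L,N,m)$ is the least $T$ with the following property. For all $D,D'\le W$, all $f\in\mathcal{NN}(W,L,\mathbb R^D\to\mathbb R^{D'})$ and all $\varepsilon>0$, some attention-only Transformer with $m$ appended tokens and at most $T$ heads in total is within $\varepsilon$ of $f$ on $[-1,1]^{D\times N}$.

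Theorem 4.1 of ENA gives $T^*(W,L,N,1)=O(WL)$. We will compare $T^*$ with

$$\Phi(W,N,m)=1+\frac{NW}{(N+m)^2}+\log_2\Big(1+\frac Wm\Big).$$

## 4 Position-Wise Non-Linearity

In this section, fix $f\in\mathcal{NN}(W,L,\mathbb R^D\to\mathbb R^{D'})$, a length $N\ge1$, and $M,\varepsilon>0$. We look for a Transformer $\mathcal F$ with embedding (1) such that

$$\|\mathcal F(X)-f(X)\|_\infty<\varepsilon\quad\text{for all }X\in[-M,M]^{D\times N}.\tag{2}$$

**Theorem 4.1** (One appended token). *Let $K=\min\{N,2W\}$. Then (2) holds for some*

$$\mathcal F\in\mathcal T_1\big(\max\{2W,D\}+K+1,\ \lceil 2W/N\rceil,\ K,\ 2L+\lceil\log_2K\rceil\big)$$

*with at most $2L\lceil 2W/N\rceil+\lceil\log_2K\rceil$ heads in total.*

The proofs of this section are in Appendix A. The first $\lceil\log_2K\rceil$ layers give $K$ data tokens linearly independent labels. These tokens then serve as keys, while continuing to carry their own data. A token sees the $K$ keys with logits $u_a-\tau$ and the appended token with logit $0$. For large $\tau$, its weight on key $a$ is close to $e^{-\tau}e^{u_a}$. One head therefore evaluates $K$ unrelated exponentials at every position, and two layers of exponentials approximate a layer of ReLUs.

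**Remark 4.1.** The saving in heads does not increase the order of the number of parameters. In each of the last $2L$ layers, the head sizes sum to at most $4W$. In all the earlier layers together, they sum to less than $K$. For $D,D'\le W$, this gives $O(W^2L)$ weights, as in ENA.

Further appended tokens can act both as keys and as helpers, among which a data token divides its neurons.

**Theorem 4.2** (Any number of appended tokens). *For every $m\ge1$, (2) holds for some Transformer with $m$ appended tokens, embedding size $O(W+D+m)$, and at most $64L\,\Phi(W,N,m)$ heads in total.*

For example, $m=\lceil\sqrt{NW}\rceil$ tokens bring the cost down to $O(\log 2W)$ heads per hidden layer. If only appended tokens are used as keys, and there are no helpers, the masks can be dropped.

**Theorem 4.3** (No masks). *For every $m\ge1$, (2) holds for some unmasked*

$$\mathcal F\in\mathcal T_m\big(\max\{2W,D\}+m+1,\ \lceil 2W/m\rceil,\ m,\ 2L\big).$$

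## 5 Contextual Non-Linearity

We now measure how many attention weights must be allowed to vary.

**Definition 5.1.** If a token sees $k$ tokens in a head, its column of that attention matrix has $k-1$ *free attention weights*. Let $q(\mathcal F)$ be the number of free attention weights, summed over all columns, heads and layers. Thus $q(\mathcal F)\le TP(P-1)$.

Our hard target is the coordinate-wise ReLU on $\mathbb R^W$. The affine map $t\mapsto t/2+1/4$ approximates $\sigma_R$ on $[-1,1]$ with error $1/4$, and needs no heads. The next theorem bounds the cost of any improvement on it.

**Theorem 5.1.** *Let $\mathcal F$ be an attention-only Transformer with $m$ appended tokens and $T$ heads in total. Its depth, embedding size, head size and weights are arbitrary. Suppose that*

$$\|\mathcal F(X)-\sigma_R(X)\|_\infty<\tfrac14\quad\text{for all }X\in[-1,1]^{W\times N}.$$

*Then:*

1. *$q(\mathcal F)\ge NW/3$, and hence $3TP(P-1)\ge NW$.*
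2. *$(2m+1)(4^T-1)\ge W$.*
3. *If $\mathcal F$ is unmasked, then $3T(n+m)^2\ge nW$ for every $1\le n\le N$.*

The proofs of this section are in Appendix B. When there are too few free weights, we find four inputs $\pm U\pm V$ that produce the same attention matrices in every layer. The Transformer is affine on these four points, whereas ReLU is far from affine on them.

**Remark 5.1.** With the mask of Huben & Morris (2023) and ENA, a head has $N$ free weights, so part 1 forces $T\ge W/3$. Their head count for one ReLU layer is therefore of optimal order for that mask, and the denser masks of Theorem 4.1 are necessary. The proof of part 1 uses only that attention weights are continuous and sum to one. It also applies with additive positional encodings, or with other continuous normalized attention rules.

The dependence on $L$ comes from a standard dimension count, which does involve the size of the Transformer.

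**Proposition 5.1.** *Let $W\ge3$ and $w=\lfloor (W-1)/2\rfloor$. Suppose that every $f\in\mathcal{NN}(W,L,\mathbb R\to\mathbb R^w)$ is a uniform limit on $[-1,1]^{1\times N}$ of Transformers with $m$ appended tokens, embedding size at most $E$, and at most $T$ heads of size at most $S$. Then*

$$4TSE+(w+m+2)E+w\ge w^2L.$$

## 6 Head Complexity

Combining the two preceding sections gives matching bounds.

**Theorem 6.1.** *Let $W,L,N,m\ge1$.*

1. *We have*
$$\tfrac18\,\Phi(W,N,m)\le T^*(W,L,N,m)\le64L\,\Phi(W,N,m).$$
*With fewer than $\Phi/8$ heads, the least possible uniform error for the coordinate-wise ReLU on $[-1,1]^{W\times N}$ is exactly $1/4$.*
2. *If only unmasked Transformers are allowed and $N\ge m$, then the head complexity lies between $\lceil W/(12m)\rceil$ and $2L\lceil2W/m\rceil$.*
3. *Let $m=1$ and $W\ge3$, and fix $C\ge5$. If the embedding size is at most $CW$ and the head size is at most $C\min\{N,W\}$, then the head complexity is*
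$$\Theta\big(L\lceil W/N\rceil+\log W\big),$$
*with constants depending only on $C$.*

The proof is in Appendix C. With the single appended token of ENA, one ReLU layer thus costs $\Theta(W/N+\log 2W)$ heads with masks and $\Theta(W)$ heads without them.

## 7 Conclusion

The cost of position-wise non-linearity is governed by the number of entries in the attention matrices. One ReLU evaluation requires at least a third of a free attention weight, and a constant number of such weights suffices. Apart from a logarithmic number of heads for labelling and routing, which is also necessary, these weights can be packed densely into the heads.

**Limitation:** Compared with ENA, Theorem 4.1 uses larger heads and $2L+O(\log W)$ layers instead of $L$. Our constructions use weights that are exponentially large in $1/\varepsilon$, so they establish expressivity and make no claim about training or floating-point implementation. When the embedding size and head size are unrestricted, a factor $L$ remains between our upper and lower bounds.

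# Appendix

## A Proof of Section 4

Put $D_0=\max\{2W,D\}$. In (1), the $D$ input rows and $D_0-D$ of the zero rows form the *register* of a token. All other rows will remain independent of $X$. Since each layer is continuous, the registers at each stage range over a compact set as $X$ ranges over $[-M,M]^{D\times N}$.

### A.1 Many Neurons per Head

Consider a set of tokens, called *workers*, under the following assumption.

**Assumption A.1.** There are linear maps $c:\mathbb R^E\to\mathbb R$ and $J:\mathbb R^E\to\mathbb R^K$, neither of which reads the register, such that:

- $c$ equals $1$ on every worker;
- every worker sees exactly the same $K+\nu$ tokens, where $\nu\ge1$;
- $J$ maps $K$ of these tokens, called *keys*, to $e_1,\dots,e_K$, and maps the other $\nu$ to $0$.

**Lemma A.1.** *Under Assumption A.1, let $u:\mathbb R^{D_0}\to\mathbb R^n$ be affine, with $n\le D_0$, and let $\eta>0$. There exist $\Gamma>0$ and a layer with $\lceil n/K\rceil$ heads of size $K$, changing only registers, such that the old and new registers $y,y'$ of each worker satisfy*

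$$\|y'/\Gamma-(e^{u(y)},0)\|_\infty\le\eta.$$

*The exponential is taken coordinate-wise.*

*Proof.* Split the coordinates of $u$ into groups of $K$, padding the last group with zero functions. Assign one head to each group $\tilde u=(\tilde u_1,\dots,\tilde u_K)$.

Set $W_K=W_V=J$. Using $c$ for the constant terms, choose $W_Q$ so that the query of a worker is $\tilde u(y)-\tau\mathbf 1$. Let $W_O$ send $e_a$ to $\Gamma\nu e^\tau$ times the register basis vector corresponding to $\tilde u_a$, or to $0$ if $\tilde u_a$ is padding.

The logit of key $a$ is $\tilde u_a(y)-\tau$. The other $\nu$ visible tokens have logit $0$ and value $0$. Hence the head adds

$$\Gamma\nu e^\tau\frac{e^{\tilde u_a(y)-\tau}}{\nu+\sum_b e^{\tilde u_b(y)-\tau}}
=\Gamma\,\frac{e^{\tilde u_a(y)}}{1+\nu^{-1}e^{-\tau}\sum_be^{\tilde u_b(y)}}$$

to the corresponding coordinate. By compactness, for large $\tau$ the last fraction is uniformly within $\eta/2$ of $e^{\tilde u_a(y)}$. Finally, choose $\Gamma$ so large that $\|y\|_\infty/\Gamma\le\eta/2$ for all inputs and workers. ∎

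**Lemma A.2.** *Under Assumption A.1, let $t:\mathbb R^{D_0}\to\mathbb R^w$ be affine, with $w\le W$, and let $\eta>0$. There exist a linear map $Q$ and two layers, each with $\lceil2w/K\rceil$ heads of size $K$ and changing only registers, such that the initial and final registers $y,y''$ of each worker satisfy*

$$\|Qy''-\sigma_R(t(y))\|_\infty\le\eta.$$

*Proof.* For $\delta>0$ and $s\in\mathbb R$, put $\alpha=e^{-s/\delta}$ and $\beta=e^{\delta s}$, and define

$$\rho_\delta(s)=\frac{e^{-\alpha+\beta-1}-e^{-\alpha}}{\delta}
=\exp(-e^{-s/\delta})\cdot\frac{\exp(e^{\delta s}-1)-1}{\delta}.$$

The first factor lies in $[0,1]$. As $\delta\to0$, the second factor tends to $s$ uniformly on compact sets. Moreover,

$$\big|s\exp(-e^{-s/\delta})-\sigma_R(s)\big|\le|s|e^{-|s|/\delta}\le\delta.$$

For $s\ge0$ this follows from $1-e^{-\alpha}\le\alpha$, and for $s<0$ from $e^{|s|/\delta}\ge|s|/\delta$. Thus $\rho_\delta\to\sigma_R$ uniformly on compact sets. Fix $\delta$ so that the error is at most $\eta/2$ on all values taken by the coordinates of $t(y)$.

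Apply Lemma A.1 with $u=(-t/\delta,\ \delta t)$. A linear function $(\tilde\alpha,\tilde\beta)$ of the new register then approximates $(e^{-t(y)/\delta},e^{\delta t(y)})$. Apply the lemma again with $u=(-\tilde\alpha+\tilde\beta-\mathbf 1,\ -\tilde\alpha)$, obtaining a gain $\Gamma$. Let $Q$ subtract the second block of $w$ coordinates from the first and divide by $\Gamma\delta$.

Since $\delta$ is fixed and the exponential is uniformly continuous on compact sets, small enough tolerances in the two applications give $\|Qy''-\rho_\delta(t(y))\|_\infty\le\eta/2$. ∎

### A.2 Proof of Theorem 4.3

Take $E=D_0+1+m$ and let all masks be zero. The workers are the data tokens and the keys are the appended tokens. Let $c$ read the row of ones and let $J$ read the last $m$ rows. Then Assumption A.1 holds with $K=m$ and $\nu=N$. The registers of the appended tokens may change, but no key or value depends on them.

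Let $h_0(x)=x$ and $h_{\ell+1}=\sigma_R\circ\mathcal L_\ell\circ h_\ell$. Suppose that a linear map $Q_\ell$ recovers $h_\ell(X_{:,j})$ from the register of each data token $j$, with uniform error $\epsilon_\ell$. Initially this holds with $\epsilon_0=0$. Lemma A.2, applied to $t=\mathcal L_\ell\circ Q_\ell$, gives $Q_{\ell+1}$ with

$$\epsilon_{\ell+1}\le\operatorname{Lip}(\mathcal L_\ell)\,\epsilon_\ell+\eta.\tag{3}$$

After $2L$ layers, decode by $\mathcal L_L\circ Q_L$. For small $\eta$, (3) gives (2). ∎

### A.3 Proof of Theorems 4.1 and 4.2

Put $K=\min\{P-1,2W\}$ and $E=D_0+1+\max\{K,m\}$. There are then $(K-m)^+$ zero rows outside the register, which we call *fresh*.

Call the last appended token the *null token*. It is zero except in the last row, which no head will read. It sees only itself, so it never changes. Unless stated otherwise, a token sees only the null token and so receives no update. The *label* of a token consists of all its coordinates outside the register and the last row.

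In a *copy head*, each token $j$ sees exactly one token $a(j)$. Such a head adds $VZ_{:,a(j)}$ to token $j$, where $V=W_OW_V$ can be any linear map that ignores the last row. Head size $\operatorname{rank}V$ suffices. Each copy head below occupies its own layer.

**Step 1: Create the keys.** The first data token and the first $m-1$ appended tokens have linearly independent labels. If $m\ge K$, take $K$ of them as keys.

Otherwise, start with these $m$ keys. Suppose there are currently $k<K$ keys with independent labels, and put $k'=\min\{k,K-k\}$. Choose $k'$ further non-null tokens, which is possible because $K\le P-1$. Also choose $k'$ unused fresh rows.

By independence, there is a linear map $V$ from labels into these rows that sends the $i$-th key to the $i$-th of their unit vectors, for each $i\le k'$. Use a copy head with this $V$, in which the $i$-th new token sees the $i$-th key. In the chosen rows, the old keys vanish and the new tokens form an identity matrix. The $k+k'$ labels are therefore independent.

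After $\lceil(\log_2(K/m))^+\rceil$ such heads, we have $K$ keys with independent labels. Let $J$ be a linear function of the label that sends them to $e_1,\dots,e_K$. It sends the null token to $0$. Let $c$ be the sum of the row of ones and the first $m-1$ rows of $I_m$ in (1). These rows are never modified, so $c=1$ on every non-null token.

Consequently, any set of non-null tokens satisfies Assumption A.1 with $\nu=1$, provided that its members see exactly the keys and the null token.

**Step 2: Prove Theorem 4.1.** Let $m=1$, so that $K=\min\{N,2W\}$. Step 1 uses $\lceil\log_2K\rceil$ heads, whose sizes sum to $K-1$. Take the data tokens as workers and repeat the induction (3). This uses $2L$ further layers, each with at most $\lceil2W/K\rceil=\lceil2W/N\rceil$ heads of size $K$. Theorem 4.1 follows.

**Step 3: Divide the neurons among helpers.** For general $m$, let $B=2^b$ be the largest power of two with

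$$B\le\min\{(P-1)/N,\ 2W/K\},$$

and put $w=\lceil W/B\rceil$. We have $B\le W$: this is immediate if $K\ge2$, and $K=1$ forces $P=2$ and $B=1$. Hence $Bw\le2W\le D_0$.

If $B=1$, simulate each hidden layer as in Step 2. Suppose now that $B\ge2$. Since $N(B-1)\le m-1$, each data token can be given $B-1$ non-null appended tokens of its own as helpers. Number the data token $0$ and its helpers $1,\dots,B-1$. All these tokens are workers.

Regard the first $Bw$ register coordinates as blocks $0,\dots,B-1$ of length $w$. Let $U$ be the linear shift that moves block $\beta+1$ to block $\beta$ and sets all remaining coordinates to zero. Given $Q_\ell$ as in Appendix A.2, perform the following operations for all $N$ groups simultaneously.

1. With one copy head in which data tokens see themselves, replace their register $y$ by $t=\mathcal L_\ell(Q_\ell y)$, padded with zeros. The constant term is supplied by $c$.
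2. With one copy head in which helpers see themselves, set their registers to zero.
3. For $i=0,\dots,b-1$, use one copy head in which each worker $\beta\in[2^i,2^{i+1})$ adds $U^{2^i}$ times the register of worker $\beta-2^i$. Afterwards, worker $\beta$ holds $U^\beta t$, whose block $0$ is block $\beta$ of $t$.
4. Apply Lemma A.2 to block $0$ of all workers. Then, with one copy head in which workers see themselves, replace each register $y''$ by $(Qy'',0)$. Call the result $r_\beta$ for worker $\beta$.
5. For $i=b-1,\dots,0$, use one copy head in which each worker $\beta<2^i$ adds $(U^\top)^{2^i}$ times the register of worker $\beta+2^i$.

The data token now holds $\sum_\beta(U^\top)^\beta r_\beta$. This is the concatenation of the $B$ results, and is within $\eta$ of $\sigma_R(t)$. Thus (3) holds again, and (2) follows.

**Step 4: Count the heads.** Each hidden layer uses no copy heads if $b=0$, and $2b+3\le5b$ copy heads otherwise. Therefore

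$$T\le\lceil(\log_2(K/m))^+\rceil+L\big(5b+2\lceil2w/K\rceil\big).$$

If $K=2W$, then $B=1$ and $\lceil2w/K\rceil=1$. Otherwise $K=P-1\ge P/2$ and $B>\frac12\min\{K/N,2W/K\}$, so

$$\frac{2w}K\le\frac{4W}{BK}\le\max\Big\{\frac{32NW}{P^2},\,4\Big\}.$$

In both cases, $\lceil2w/K\rceil\le4+32NW/P^2$.

Next, we have

$$(\log_2(K/m))^++b\le1+\log_2(1+W/m).$$

If $m\le K$, this follows from $b\le\log_2(2W/K)$. If $m>K$, then $K=2W$ because $P-1\ge m$, and the left side is zero. Altogether,

$$T\le L\Big(14+5\log_2(1+W/m)+\frac{64NW}{P^2}\Big)\le64L\,\Phi(W,N,m).\qquad∎$$

## B Proof of Section 5

### B.1 Proof of Theorem 5.1

We say that a map $F$ is *affine on the fibers of* $g$ if, on each level set of $g$, it agrees with some affine map. The affine map may depend on the level set in any way.

**Lemma B.1.** *Let $g:[-1,1]^d\to\mathbb R^r$ be continuous, and let $F:[-1,1]^d\to\mathbb R^d$ be affine on its fibers. If $\|F(x)-\sigma_R(x)\|_\infty<1/4$ for all $x$, then $3r\ge d$.*

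*Proof.* Suppose that $3r<d$. Lemma D.1 gives $u,v\in[-\frac12,\frac12]^d$ and an index $i$ such that $|u_i|=|v_i|=\frac12$ and the four points $\pm u\pm v$ lie in one fiber. Since $F$ is affine on this fiber,

$$\sum_{s,t\in\{\pm1\}}st\,F(su+tv)=0.$$

On the other hand, the identity $\sigma_R(z)+\sigma_R(-z)=|z|$ gives

$$\sum_{s,t\in\{\pm1\}}st\,\sigma_R(su_i+tv_i)=|u_i+v_i|-|u_i-v_i|=\pm1.$$

The error in coordinate $i$ is therefore at least $1/4$ at one of the four points, a contradiction. ∎

If all attention matrices are replaced by constant matrices, then $\mathcal F$ becomes an affine map. So $\mathcal F$ is affine on the fibers of any map that determines all its attention matrices. We use three such maps.

**Step 1: Proof of part 1.** Let $g(X)$ list, for every head and column, all visible attention weights but one. This map is continuous and has $q(\mathcal F)$ coordinates. It determines all attention matrices, because their columns sum to one. Apply Lemma B.1 with $d=NW$.

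**Step 2: Proof of part 2.** Restrict to constant sequences $X=x\mathbf 1_{1\times N}$ with $x\in[-1,1]^W$, and keep only the first output column. Then $\mathcal E_{in}(X)=Y(x)C$, where $C$ is a constant $(m+1)\times P$ matrix. The first column of $Y(x)$ is the embedding of $x$, and its other $m$ columns are the appended tokens.

A *path* $\pi$ through the first $\ell$ layers selects one head, or the skip connection, in each layer. Expanding the layers shows that the state after $\ell$ layers is

$$Z^{(\ell)}=\sum_\pi V_\pi\,Y(x)\,C\,A_\pi(x).$$

Here $V_\pi$ is a product of the constant matrices $W_OW_V$ of the selected heads, and $A_\pi(x)$ is a product of their attention matrices.

Take a head $h$ in layer $\ell+1$. Before masking, its logit matrix is

$$\sum_{\pi,\pi'}(CA_\pi)^\top\,G_{h,\pi,\pi'}(x)\,(CA_{\pi'}),\qquad
G_{h,\pi,\pi'}(x)=Y(x)^\top V_\pi^\top W_K^{(h)\top}W_Q^{(h)}V_{\pi'}Y(x).$$

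Only the first row and first column of $G_{h,\pi,\pi'}$ depend on $x$, and they contain $2m+1$ entries. Let $g(x)$ list these entries for all $h,\pi,\pi'$. The map $g$ is continuous. By induction on the layers, the last display shows that it determines all attention matrices.

Order the heads by layer, and let $H_i$ be the number of heads in layer $i$. The number of paths through the layers preceding the $k$-th head is $\prod_i(1+H_i)\le2^{k-1}$. Hence the number of coordinates of $g$ is at most

$$(2m+1)\sum_{k=1}^T4^{k-1}=\frac{(2m+1)(4^T-1)}3.$$

Apply Lemma B.1 with $d=W$.

**Step 3: Proof of part 3.** Restrict to inputs $(x_1,\dots,x_{n-1},x_n,\dots,x_n)$ and keep the first $n$ output columns. Without masks, equal tokens remain equal in every layer. The tokens thus fall into $n+m$ classes: the copies of $x_n$ form one class, and every other token forms its own.

Each attention weight depends only on the classes of its key and query. So all attention matrices are determined by $T(n+m)^2$ continuous functions of $(x_1,\dots,x_n)$. Apply Lemma B.1 with $d=nW$. ∎

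### B.2 Proof of Proposition 5.1

We use the following facts. The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, definable maps do not increase dimension, a finite union has the largest dimension of its members, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4).

Fix $-1<t_1<\dots<t_{wL+1}=1$, and consider

$$f(x)=\sum_{j=1}^{wL}a_j\,\sigma_R(x-t_j),\qquad a_j\in\mathbb R^w.$$

On $[-1,1]$, this function is computed by a ReLU network of depth $L$ and width $2w+1\le W$. Its $\ell$-th hidden layer stores $x+1$, the $\ell$-th group of $w$ functions $\sigma_R(x-t_j)$, and the partial sum over the earlier groups, shifted by a constant to make it positive.

The values $f(t_2),\dots,f(t_{wL+1})$ depend on the $a_j$ through an invertible triangular system. They can therefore be any point of $\mathbb R^{w^2L}$.

A Transformer in the given class has at most $p=4TSE+(w+m+2)E+w$ real parameters. There are finitely many choices of sizes, masks and arrangements of heads into non-empty layers. For each choice, map the parameters to the first output columns on the constant sequences with values $t_2,\dots,t_{wL+1}$. This map is definable.

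The union of the images has dimension at most $p$. By hypothesis it is dense in $\mathbb R^{w^2L}$. Hence $p\ge w^2L$. ∎

## C Proof of Section 6

*Proof of Theorem 6.1.* Since $\sigma_R\circ\sigma_R=\sigma_R$, the coordinate-wise ReLU lies in $\mathcal{NN}(W,L,\mathbb R^W\to\mathbb R^W)$ for every $L$.

**Part 1.** The upper bound is Theorem 4.2. Suppose that $T$ heads achieve error below $1/4$ for the coordinate-wise ReLU. Theorem 5.1 gives $T\ge1$, $NW/P^2\le3T$ and $1+W/m\le3\cdot4^T$. The last inequality implies $\log_2(1+W/m)\le4T$. Adding these bounds yields $\Phi\le8T$. Error $1/4$ is attained without heads by $x\mapsto x/2+\frac14\mathbf 1$.

**Part 2.** Use Theorem 4.3, and part 3 of Theorem 5.1 with $n=m$.

**Part 3.** For $D\le W$, Theorem 4.1 has embedding size at most $5W$ and head size at most $2\min\{N,W\}$. This gives the upper bound.

For the lower bound, part 1 gives $T=\Omega(\lceil W/N\rceil+\log W)$, which settles the case of bounded $L$. Since $\lfloor(W-1)/2\rfloor\ge W/4$, Proposition 5.1 gives

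$$4C^2\,TW\min\{N,W\}\ge\frac{W^2L}{16}-C'W^2,$$

where $C'$ depends only on $C$. For $L\ge32C'$, it follows that

$$T=\Omega\Big(\frac{WL}{\min\{N,W\}}\Big)=\Omega\big(L\lceil W/N\rceil\big).$$

Together with $T=\Omega(\log W)$, this proves the claim. ∎

## D Supporting Lemmas

We use these standard facts about Stiefel–Whitney classes (Milnor & Stasheff, 1974).

- A real vector bundle with a nowhere-zero section has vanishing top class.
- The top class of a sum of line bundles is the product of their first classes.
- The first class of a tensor product of line bundles is the sum of their first classes.
- $H^*(\mathbb{RP}^a\times\mathbb{RP}^b;\mathbb F_2)=\mathbb F_2[\alpha,\beta]/(\alpha^{a+1},\beta^{b+1})$, where $\alpha,\beta$ are the first classes of the tautological line bundles $\lambda_1,\lambda_2$ pulled back from the two factors.

**Lemma D.1** (A parallelogram in one fiber). *Let $g:[-1,1]^d\to\mathbb R^r$ be continuous, with $3r<d$. There exist $u,v\in[-\frac12,\frac12]^d$ such that*

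$$g(u+v)=g(u-v)=g(-u+v)=g(-u-v),$$

*and $|u_i|=|v_i|=\frac12$ for at least $d-3r$ indices $i$.*

*Proof.* The case $r=0$ is trivial, so let $r\ge1$.

**Step 1: Map spheres into the cube.** For $a<d$, identify a point $p$ of the sphere $\mathbb S^a\subset\mathbb R^{a+1}$ with the polynomial of degree at most $a$ that has those coefficients. At most $a$ of the numbers $|p(1)|,\dots,|p(d)|$ vanish. The $(a+1)$-th smallest of them is therefore a positive continuous function of $p$. By compactness, it is at least some $\gamma_a>0$.

Define

$$\varphi_a(p)_i=\tfrac12\max\big\{-1,\min\{1,p(i)/\gamma_a\}\big\},\qquad i=1,\dots,d.$$

The map $\varphi_a:\mathbb S^a\to[-\frac12,\frac12]^d$ is continuous and odd. For each $p$, all but at most $a$ coordinates of $\varphi_a(p)$ equal $\pm\frac12$.

For $(p,p')\in\mathbb S^{2r}\times\mathbb S^r$, put $u=\varphi_{2r}(p)$ and $v=\varphi_r(p')$. Every such pair has $|u_i|=|v_i|=\frac12$ for at least $d-3r$ indices.

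**Step 2: Make the four values equal.** With sums over $s,t\in\{\pm1\}$, define

$$g_1=\sum s\,g(su+tv),\qquad g_2=\sum t\,g(su+tv),\qquad g_3=\sum st\,g(su+tv).$$

The map $g_1$ is odd in $p$ and even in $p'$. The map $g_2$ is even in $p$ and odd in $p'$. The map $g_3$ is odd in each. Thus $(g_1,g_2,g_3)$ defines a continuous section of the rank-$3r$ bundle

$$\lambda_1^{\oplus r}\oplus\lambda_2^{\oplus r}\oplus(\lambda_1\otimes\lambda_2)^{\oplus r}$$

over $\mathbb{RP}^{2r}\times\mathbb{RP}^r$. Since $\beta^{r+1}=0$, the top class of this bundle is

$$\alpha^r\beta^r(\alpha+\beta)^r=\alpha^{2r}\beta^r\ne0.$$

The section therefore has a zero. At that zero, the three non-constant Fourier coefficients of the function $(s,t)\mapsto g(su+tv)$ on $\{\pm1\}^2$ vanish. This function is thus constant, as required. ∎
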